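# What Does It Cost to Hide a Proportion? A Property Inference Defense for Recorded Subgroups, Optimal up to a Constant in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained model can reveal how common a subgroup is in its training data. Differential privacy does not prevent this, and no comparable theory says what prevention costs. We give such a theory for any finite family $\mathcal G$ of possibly overlapping subgroups whose membership is recorded in the data. We ask that no adversary detect, with advantage above $\gamma\le1/2$, a change by a factor $e$ in the odds of any one subgroup. For realizable binary classification, in the worst case over classes of finite VC dimension, the logarithm of the necessary sample overhead is $\Theta(\omega(\mathcal G)/\gamma)$, up to an additive constant. Here $\omega(\mathcal G)$ measures how nearly invariant a density on the unit cube can be under shifts by the subgroups' indicator vectors. The upper bound comes from discarding records at secret random rates before training, which protects any training algorithm against white-box adversaries. The lower bound holds for every defense. For $k$ binary attributes the overhead is $\exp((1/4+o(1))k/\gamma)$ as $k\to\infty$ and $\gamma\to0$. It remains exponential in $k$ when all proportions lie between 37% and 63%.

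## I. Introduction

Property inference attacks recover facts about a training distribution, such as the share of women among a hospital's patients [1]–[3]. In their systematization of privacy games, Salem et al. [4] separate this risk from the other four that they study. Resilience against membership inference, attribute inference, reconstruction, or even a differential privacy distinguisher gives no protection against it. Guarantees against property inference must therefore come from somewhere else.

Suri et al. [5] pointed out the lack of defenses with guarantees for trained models. They found experimentally that noise-based defenses do little, whereas re-sampling the data works well if the trainer knows which property to protect. A trainer, however, usually holds many overlapping attributes and does not know which will be attacked. This raises three questions. Can a single defense protect a whole family of subgroups? How much data does it need? Could a defense that changes the training algorithm do much better than one that only re-samples?

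We answer these questions in terms of one geometric parameter $\omega(\mathcal G)$ of the family.

- We give a *defense* that wraps any training algorithm and has advantage at most $\gamma$. For realizable learning of any VC class, its sample overhead is essentially $e^{\omega(\mathcal G)/\gamma}$ (Theorem 1).
- We prove a *converse for all defenses*. In the worst case over VC classes, the overhead is $\Omega(e^{c\,\omega(\mathcal G)/\gamma})$ for an absolute constant $c>0$, for every family and every $\gamma\le1/2$ (Theorem 2).
- We *evaluate* $\omega$. A semidefinite program approximates it within the square root of the logarithm of the number of attribute combinations (Theorem 3 and Table I).
- In a *case study* of $k$ binary attributes we find the leading constant in the exponent. We also show that the exponential cost persists when no protected subgroup is rare (Theorems 4 and 5).

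**Table I. The parameter $\omega$ for common families.**

| Subgroups to protect | $\omega(\mathcal G)$ |
|---|---|
| One binary attribute | $1$ |
| Each value of one categorical attribute, however many there are | between $1$ and $4$ |
| All ranges of an ordered attribute with $M$ values | $\Omega(\log M)$ and $O(\log^{3/2}M)$ |
| Each of $k$ binary attributes | $(1/4+o(1))k$ |
| All sets of values of an attribute with $M$ values | $\Theta(\sqrt M)$ |

**Scope.** The trainer sees the protected attributes of each training record, and these take finitely many values. The model need not see them at prediction time. Our privacy guarantee makes no other assumption on the data or the task. Our optimality results concern realizable binary classification, in the worst case over concept classes and sample sizes.

**Summary of contributions.** We determine, up to a constant factor in the exponent, the cost of a general-purpose property inference defense for any finite family of recorded subgroups. Randomized re-sampling attains this cost.

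## II. Anatomy of a Defense

### A. Properties

A record is a triple $(a,x,y)$ with features $x$ and label $y\in\{0,1\}$. Its *cell* $a$ lists its protected attributes and belongs to a finite set $\Omega$. A *subgroup* is a nonempty proper subset of $\Omega$, which we identify with its indicator $g\in\{0,1\}^\Omega$.

Hiding the share of a subgroup also hides the share of its complement. We therefore take the nonempty family $\mathcal G$ to be closed under $g\mapsto\mathbf 1-g$.

For a distribution $\mathcal D$ on records and $t\in\mathbb R$, define
$$\mathcal D^{g,t}\ \propto\ e^{t\,g(a)}\,\mathcal D .$$
This multiplies the odds of the subgroup by $e^t$ and preserves the distributions inside and outside it. For example, $t=1$ turns a share of about 38% into one of about 62%.

### B. Adversary Access

The adversary knows the training algorithm and both candidate distributions. Our upper bound allows it to see the model's parameters, and even the records that the defense retains. Our lower bounds use only adversaries that look at the model's error rate on each cell.

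### C. Measuring Utility

A distribution is *realizable* by a class $\mathcal H$ if $y=h(x)$ almost surely for some $h\in\mathcal H$. If $\mathcal H$ has VC dimension $v\ge1$, the one-inclusion algorithm has expected error at most $v/(m+1)$ given $m$ records from any realizable distribution [6]. The order $v/m$ is optimal in general, and we measure a defense by the factor that it loses against this rate. We make the usual measurability assumptions on classes and learners.

## III. Game-based Formalization

### A. Hiding a Family of Subgroups

Game 1 is the property inference game of [3], [4] for the pair $\mathcal D,\mathcal D^{g,t}$.

```
Game 1: PI
Input: T, n, D, g, t, A
  b ~ {0,1}
  if b = 0 then S ~ D^n else S ~ (D^{g,t})^n
  θ ← T(S)
  b' ← A(T, n, D, g, t, θ)
```

The advantage is $2\Pr[b'=b]-1$. Its maximum over adversaries is the total variation distance, written $\mathrm{TV}$, between the two distributions of $\theta$.

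**Definition 1.** The *overhead* $K(\mathcal G,\gamma)$ is the infimum of all $K\ge1$ with the following property. For every class $\mathcal H$ of finite VC dimension $v\ge1$ and every $n$, some algorithm on $n$ records satisfies, for all realizable $\mathcal D$:

1. its expected error is at most $Kv/n$;
2. for all $g\in\mathcal G$, every adversary has advantage at most $\gamma$ in Game 1 with $t=1$.

The algorithm may be improper and computationally unbounded.

### B. The Geometric Parameter

For a smooth density $p$ on $\mathbb R^\Omega$ and a vector $u$, write
$$\operatorname{var}_u(p)=\tfrac12\int|\partial_u p|,$$
where $\partial_u$ is the derivative in direction $u$.

**Definition 2.** For a finite set $V\subset\mathbb R^\Omega$, let
$$\omega(V)=\inf_p\ \max_{g\in V}\ \operatorname{var}_g(p),$$
where $p$ ranges over smooth probability densities supported in $[0,1]^\Omega$.

We use the following elementary facts about a random vector $F$, with density $p$ where one is needed.

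- **(F1)** $\operatorname{var}_u(p)$ is a seminorm in $u$, and $\mathrm{TV}(F,F+u)\le\operatorname{var}_u(p)$.
- **(F2)** Both quantities are convex in the law of $F$. Neither increases when an independent vector is added to $F$.
- **(F3)** Multiplying $F$ by $B>0$ divides $\operatorname{var}_u$ by $B$.
- **(F4)** Altering $F$ on an event of probability $\beta$ changes $\mathrm{TV}(F,F+u)$ by at most $2\beta$.

### C. Random Thinning

The defense draws a secret vector $F\ge0$, which we call the *mask*, independently of the data. It then thins each cell at the rate that the mask prescribes. The wrapped algorithm $\mathcal T$ must accept datasets of any size.

```
Algorithm 1: Thin[T]
Input: dataset S, density p on [0,B]^Ω
  F ~ p                                 // never released
  keep each (a,x,y) in S independently with probability exp(−F(a))
  return T(retained records)
```

## IV. Bounds and Proofs

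### A. The Defense

**Theorem 1.** Let $\gamma>0$ and $B>\omega(\mathcal G)/\gamma$. There is a density $p$ on $[0,B]^\Omega$ such that the following hold for all $\mathcal T$, $n$ and $\mathcal D$.

(a) For all $g\in\mathcal G$ and $t\in\mathbb R$, the advantage against $\mathsf{Thin}[\mathcal T]$ in Game 1 is at most $|t|\gamma$.

(b) Fix a nonnegative loss and $\beta\in(0,1]$. Suppose that on every distribution obtained by reweighting the cells of $\mathcal D$, and for every $m\ge0$, $\mathcal T$ has expected loss at most $A/(m+1)^\beta$ given $m$ records. Then $\mathsf{Thin}[\mathcal T]$ has expected loss at most $e^BA/(n+1)^\beta$ on $\mathcal D$.

In particular, $K(\mathcal G,\gamma)\le e^{\omega(\mathcal G)/\gamma}$.

*Proof.* By (F3), we can choose $p$ with $\operatorname{var}_g(p)\le\gamma$ for all $g\in\mathcal G$.

(a) We have $\mathcal D^{g,t}=e^{u(a)}\mathcal D$ with $u=tg-c\mathbf 1$, where $c=\ln\mathbb E_{\mathcal D}\,e^{tg(a)}$ lies between $0$ and $t$. Since
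$$u=(t-c)\,g-c\,(\mathbf 1-g),\qquad |t-c|+|c|=|t|,$$
(F1) gives $\mathrm{TV}(F,F+u)\le|t|\gamma$. Couple the masks $F_0,F_1$ of the two worlds so that $F_1=F_0+u$ except with this probability. On that event,
$$e^{-F_1(a)}\mathcal D^{g,t}=e^{-F_0(a)}\mathcal D .$$
This subprobability measure determines the law of the retained dataset, including its size. The retained datasets can therefore be coupled to be equal.

(b) Condition on $F$. Let $\rho=\mathbb E_{\mathcal D}\,e^{-F(a)}$ and $\mu=e^{-F(a)}\mathcal D/\rho$. The number $m$ of retained records is binomial with parameters $n,\rho$, and given $m$ they are independent samples from $\mu$. Also $\mathcal D\le e^B\rho\,\mu$ and $\mathbb E[1/(m+1)]\le1/(\rho(n+1))$. By Jensen's inequality, the expected loss on $\mathcal D$ is at most
$$e^B\rho\,A\,(\rho(n+1))^{-\beta}\le e^BA/(n+1)^\beta .$$

For the last claim, use the one-inclusion algorithm and let $B$ decrease to $\omega(\mathcal G)/\gamma$. ∎

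### B. A Converse for Every Defense

Fix any cell $a_*$. Let $\mathcal G_*=\{g\in\mathcal G:g(a_*)=0\}$, which contains one subgroup from each complementary pair, and let $\omega_*=\omega(\mathcal G_*)$.

**Theorem 2.** There are absolute constants $c,C>0$ such that, for every $\mathcal G$ and every $\gamma\in(0,1/2]$,
$$K(\mathcal G,\gamma)\ \ge\ \tfrac1{642}\,e^{c\,\omega(\mathcal G)/\gamma} \tag{1}$$
and
$$\ln K(\mathcal G,\gamma)\ \ge\ (1-C\gamma^{1/3})\,\frac{\omega_*}{\gamma}-\ln\frac{642\,|\Omega|}{\gamma^2}. \tag{2}$$
Moreover, $\omega_*\ge\max\{1,(\sqrt{\omega(\mathcal G)}-1)^2\}$.

The constants in (1) do not depend on the number of cells or subgroups. Inequality (2) shows that, as $\gamma\to0$, even the leading constant of Theorem 1 is nearly optimal when $\omega(\mathcal G)$ is large.

The proof uses the class $\mathcal H_v$ of $v$ separate thresholds. Its domain is $[v]\times[0,1]$, its members are $h_\tau(j,z)=\mathbb 1[z\ge\tau_j]$ for $\tau\in[0,1]^v$, and its VC dimension is $v$. Partition $[v]$ into sets $J_a$ of sizes $v_a\ge1$, one per cell. For a distribution $\pi$ on cells, let $\mathcal D_{\pi,\tau}$ draw $a\sim\pi$, draw $x$ uniformly from $J_a\times[0,1]$, and set $y=h_\tau(x)$.

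Let $r_a$ be the model's error rate conditional on cell $a$. It is a function of $\theta$ and $\tau$ alone, so an adversary can compute it without knowing the challenge bit.

**Lemma 1.** Let $\tau$ be uniform, and let any algorithm receive $n$ records from $\mathcal D_{\pi,\tau}$. If $n\pi(a)\ge v_a$, then
$$\Pr\Big[r_a<\frac{v_a}{320\,n\pi(a)}\Big]=O(1/v_a).$$

Thus $v_a/r_a$ acts as the number of records that the algorithm effectively used from cell $a$. Comparing it with the number available recovers a mask from an arbitrary defense.

**Lemma 2.** Suppose that $K$ has the property in Definition 1, and let $\varepsilon>0$. There is a bounded random vector $F\ge0$ with
$$\mathrm{TV}(F,F+g)\le\gamma+\varepsilon\quad(g\in\mathcal G_*),\qquad \mathbb E\,e^{F(a)}\le642K\quad(a\in\Omega).$$

This mask falls short of Definition 2 in two ways. It tolerates unit shifts, but may not tolerate infinitesimal ones. Its coordinates are also controlled only one at a time, so a union bound would lose a factor $|\Omega|$ in $K$.

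We close the first gap by smoothing with a small copy of a near-optimal density, which gives an inequality with $\omega_*$ on both sides. We close the second using the convexity of the first Dirichlet eigenvalue. The proofs are in the Appendix.

### C. Evaluating the Parameter

The *factorization norm* $\Gamma(\mathcal G)$, often written $\gamma_2$, is the least $\Gamma$ for which there are vectors with
$$g(a)=\langle L_g,R_a\rangle,\qquad\|L_g\|_2\le1,\qquad\|R_a\|_2\le\Gamma .$$
It is the value of a semidefinite program of size polynomial in $|\Omega|$ and $|\mathcal G|$ [7].

**Theorem 3.**

(a) For every family, $\Gamma(\mathcal G)/10\le\omega(\mathcal G)\le O\big(\Gamma(\mathcal G)\sqrt{\log|\Omega|}\big)$.

(b) For $\gamma\in(0,1/2]$, an explicit truncated Gaussian mask achieves advantage at most $\gamma$ for $|t|\le1$, with
$$B=\frac{2\Gamma(\mathcal G)}{\gamma}\sqrt{2\ln(8|\Omega|/\gamma)} .$$

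(c) If each subgroup or its complement has at most $s$ cells, then $\omega(\mathcal G)=O(\sqrt s)$, however the subgroups overlap.

The Appendix proves this theorem and derives all rows of Table I except the one for $k$ attributes, which we treat next.

## V. Case Study: Many Binary Attributes

Let $\Omega=\{0,1\}^k$. Let $\mathcal G_k$ consist of the subgroups $g_j(a)=a_j$ and their complements. The adversary attacks only one attribute, but the trainer pays for all of them.

**Theorem 4.** We have $k/4\le\omega(\mathcal G_k)\le(1/4+o(1))k$. As $k\to\infty$ and $\gamma\to0$,
$$K(\mathcal G_k,\gamma)=\exp\big((1/4+o(1))\,k/\gamma\big).$$

*Proof.* Take $a_*=0$, so that $\mathcal G_*=\{g_1,\dots,g_k\}$. By Theorems 1 and 2, it suffices to show $k/4\le\omega_*\le(1/4+o(1))k$.

For the upper bound, let $\lambda_1,\dots,\lambda_k$ be independent and uniform on $[-k/2,k/2]$, and put $F=\sum_j\lambda_jg_j$. Then $\mathrm{TV}(F,F+g_j)\le1/k$. The largest coordinate of $F$ is $\sum_j\max(\lambda_j,0)$, which has mean $k^2/8$, and the smallest behaves symmetrically. By Hoeffding's inequality, $F$ lies in a fixed cube of side $k^2/4+2k\sqrt{k\ln k}$ except with probability $2k^{-8}$. Now apply (F4) and inequality (4) of the Appendix.

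For the lower bound, let $F\in[0,1]^\Omega$ have a smooth density with $\operatorname{var}_{g_j}\le\eta$ for all $j$. Write $F=H+\sum_j\lambda_jg_j$, with $H$ in a fixed complement of the span of the $g_j$. Consider the conditional density of $\lambda_j$ given $(H,\lambda_{<j})$. Let $m_j$ be its maximum and $d_j$ its mean absolute deviation from the median.

The maximum of a compactly supported density is at most half its variation, and integrating out coordinates does not increase variation. Hence $\mathbb Em_j\le\eta$. Since $d_j\ge1/(4m_j)$, Jensen's inequality gives $\mathbb Ed_j\ge1/(4\eta)$.

Draw a uniform cell $a$ independently of $H$. Generate $\lambda^+$ one coordinate at a time, using the upper half of the conditional law if $a_j=1$ and the lower half otherwise. Generate $\lambda^-$ by the opposite rule. Both vectors $F^\pm=H+\sum_j\lambda^\pm_jg_j$ have the law of $F$, so they lie in the unit cube.

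The mean of the upper half of a law exceeds its overall mean by its mean absolute deviation from the median. Therefore $\mathbb E[a_j\lambda_j^\pm]=\tfrac12(\mathbb E\lambda_j\pm\mathbb Ed_j)$, and
$$1\ \ge\ \mathbb E\big[F^+(a)-F^-(a)\big]=\sum_j\mathbb Ed_j\ \ge\ \frac k{4\eta}. \qquad∎$$

Definition 1 also protects very rare subgroups. The growth with $k$ does not depend on this. Call a distribution *balanced* if its $k$ attributes are independent and each has log-odds $\pm1/2$, that is, a share of about 38% or 62%.

**Theorem 5.** For every $k$ there is a $v$ such that the following holds for all large $n$, all $K\ge1$ and all $\gamma\in[0,1)$. Suppose that an algorithm has expected error at most $Kv/n$ on balanced distributions realizable by $\mathcal H_v$. Suppose also that its advantage in Game 1 is at most $\gamma$ whenever $g\in\mathcal G_k$, $t=1$, and both distributions are balanced and realizable. Then
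$$K\ge\tfrac1{530}\,e^{(1-\gamma)k/4}.$$

*Proof.* Identify a cell $a$ with $\sigma=2a-\mathbf 1\in\{\pm1\}^k$. For $\xi\in\{\pm1\}^k$, define the balanced distribution
$$\pi_\xi(a)=\frac{e^{\langle\xi,\sigma\rangle/4}}{(2\cosh\frac14)^k}.$$
Give every cell $v_a=v/2^k$ thresholds. Draw $\xi$ and $\tau$ uniformly, train on $\mathcal D_{\pi_\xi,\tau}$, and let $r$ be the vector of error rates. Put
$$f_{\xi,r}(a)=\ln\big(320\,n\,\pi_\xi(a)\,r_a/v_a\big).$$
By Lemma 1, for large $v$ and then large $n$, we have $f_{\xi,r}\ge0$ on all cells except with probability $1/k$. For an independent uniform cell $a$, the error bound gives $\mathbb E\,e^{f_{\xi,r}(a)}\le320K$. By Jensen's inequality,
$$\mathbb E\max\{f_{\xi,r}(a),0\}\le\ln(321K). \tag{3}$$

Let $\rho_j=\Pr[\xi_j=1\mid r,\xi_{<j}]$. With $\tau$ and the other signs fixed, changing $\xi_j$ is an instance of Game 1. It follows that $\mathbb E|2\rho_j-1|\le\gamma$.

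Now sample $\xi'$ from the law of $\xi$ given $r$, one coordinate at a time. Couple $\xi'_j$ with the fresh fair sign $\sigma_j$ so that they disagree as often as possible. This gives
$$\mathbb E[-\xi'_j\sigma_j]=1-\mathbb E|2\rho_j-1|\ge1-\gamma .$$
Since $\xi$ and $\sigma$ are independent, the variable $W=\langle\xi-\xi',\sigma\rangle/4$ has mean at least $(1-\gamma)k/4$. It satisfies $W\le k/2$ and $f_{\xi,r}(a)=f_{\xi',r}(a)+W$.

The pair $(\xi',r)$ has the law of $(\xi,r)$, so $f_{\xi',r}\ge0$ on all cells except with probability $1/k$. The left side of (3) is therefore at least $(1-\gamma)k/4-1/2$. Finally, $321e^{1/2}<530$. ∎

## VI. Discussion

### A. Selecting a Family

The number of subgroups is a poor guide to the cost. Protecting each of a million disjoint categories has $\omega\le4$. Protecting forty overlapping binary attributes has $\omega\ge10$. For an explicitly listed family, Theorem 3 lets a trainer estimate the cost before collecting any data.

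### B. Uses of the Defense

The proof of Theorem 1 protects the retained dataset itself. Any number of models can thus be trained and tuned on that dataset under the same guarantee. The guarantee also does not depend on $n$, so further records from the same distribution can be thinned with the same mask. The mask must remain secret, and the discarded records must not influence any release.

### C. Limitations

The overhead is large for small $\gamma$, and we have not optimized the constant $c$ in (1).

The lower bounds use a class of VC dimension at least $|\Omega|$ and large sample sizes. A particular class, or a fixed target error, may admit a cheaper defense.

The proof of the $1/\gamma$ dependence uses rare cells, and in general it must. A single attribute whose share is known to stay away from 0 and 1 can simply be rebalanced at constant cost. Theorem 5 shows that such a promise does not remove the exponential cost of many attributes.

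We do not give an efficient way to find an optimal mask for every family. The Gaussian mask loses a factor $O(\sqrt{\log(|\Omega|/\gamma)})$ in the exponent. Finally, for misspecified models, reweighting can change the best predictor, and we claim no excess-risk guarantee there.

## VII. Related Work

**Property inference defenses.** Ateniese et al. [1] observed that differential privacy does not stop property inference, and Salem et al. [4] proved the separation in their framework. The closest defense to ours is the re-sampling of Suri et al. [5], which is evaluated empirically for a known property. Hartmann et al. [8] identify three sources of leakage, one of which is the finiteness of the training set. Our lower bounds exploit that source. More recently, Naidu [9] gives a bound in terms of a model's equalized-odds disparity, and Huang et al. [10] defend language models through alignment. Chen and Ohrimenko [11] give guarantees for released statistics. We know of no earlier matching bounds on the sample cost of protecting an arbitrary family of subgroups.

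**Geometry of private query release.** Shaping additive noise to a workload is a standard idea in differential privacy [12], [13], as is the role of the factorization norm [14]. Our Gaussian mask is the factorization mechanism applied to logarithms of sampling rates. The averaging over translations in Lemma 2 follows reductions to data-independent noise [14], [15]. Uniform noise for total variation privacy appears in [16], and bounded product noise for many queries in [17]. Densities with small directional variation have also been used in work on vector balancing, and we do not claim the quantity itself as new.

**Analytic tools.** Lemma 5 is a directional form of a result of Bobkov, Chistyakov and Götze [18], proved here using Glaeser's inequality. Lemma 6 combines Lieb's intersection argument [19] with a theorem of Brascamp and Lieb [20]. Lemma 7 is the Mineka coupling [21]. The sequential couplings in Section V are of Knothe–Rosenblatt type.

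## Appendix: Deferred Proofs

### A. Extracting a Mask from a Learner

*Proof of Lemma 1.* Let $\delta=v_a/(10n\pi(a))\le1/10$. For $j\in J_a$, let $I_j$ be the interval of thresholds consistent with the training set. Call $j$ *wide* if $|I_j|\ge\delta$.

If $j$ is not wide, then either $\tau_j>1-\delta$, or some training point lies in $\{j\}\times[\tau_j,\tau_j+\delta]$. The number of indices of the first kind is binomial with mean at most $v_a/10$. Given $\tau$, the number of training points in these windows is also binomial with mean at most $v_a/10$. By Chebyshev's inequality, at least $v_a/2$ indices are wide except with probability $O(1/v_a)$.

Condition on the training set and on $\theta$. The $\tau_j$ are then independent and uniform on the intervals $I_j$. By the triangle inequality, the values of $\tau_j$ for which $\theta$ has error at most $\delta/4$ on $\{j\}\times[0,1]$ form a set of diameter at most $\delta/2$. Each wide index therefore has error above $\delta/4$ with probability at least $1/2$, independently of the others.

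By Chebyshev's inequality again, at least $v_a/8$ indices have such an error, except with probability $O(1/v_a)$. In that case $r_a\ge\delta/32$. ∎

*Proof of Lemma 2.* Call a bounded random vector $F\ge0$ *admissible* if $\mathrm{TV}(F,F+g)\le\gamma+\varepsilon$ for all $g\in\mathcal G_*$. We first show that every positive rational probability vector $w$ on $\Omega$ has an admissible $F$ with
$$\sum_aw_a\,\mathbb Ee^{F(a)}\le641K .$$

Take a large $v$ such that all $v_a=w_av$ are integers. Set $s(a_*)=0$. Draw the other coordinates of $s$ independently and uniformly from $\{-M-1,\dots,-M-N\}$, where $M=\lceil\ln|\Omega|\rceil$ and $N\ge2|\Omega|/\varepsilon$. Let $\pi_s\propto e^s$. The normalizing constant lies in $[1,2]$, so
$$\pi_s(a)\le e^{s(a)}\le2\pi_s(a).$$

Choose $n$ with $n\pi_s(a)\ge v_a$ for all such $s$ and all $a$. Draw $\tau$ uniformly, and run the algorithm of Definition 1 for $\mathcal H_v$ on $n$ records from $\mathcal D_{\pi_s,\tau}$. Define
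$$F(a)=s(a)+\ln\big(320\,n\,r_a/v_a\big)\in[-\infty,\infty).$$
This vector is bounded above and has three further properties.

*Sign.* By Lemma 1, $F\ge0$ except with probability $\varepsilon/4$ when $v$ is large.

*Moment.* We have
$$\sum_aw_a\,\mathbb Ee^{F(a)}\le\frac{640n}v\,\mathbb E\sum_a\pi_s(a)r_a\le640K .$$

*Shifts.* Let $Q_s$ be the law of $r$ given $s$. For each $\tau$, we have $\mathcal D_{\pi_{s+g},\tau}=(\mathcal D_{\pi_s,\tau})^{g,1}$, so $\mathrm{TV}(Q_s,Q_{s+g})\le\gamma$. The vector $F+g$ is given by the formula for $F$ with $s+g$ in place of $s$ and with $r\sim Q_s$. Replacing $Q_s$ by $Q_{s+g}$ changes its law by at most $\gamma$. For $g\in\mathcal G_*$, replacing the law of $s+g$ by that of $s$ then changes it by at most $|\Omega|/N\le\varepsilon/2$. The result is the law of $F$.

Replace $F$ by $0$ whenever it has a negative coordinate. By (F4) it becomes admissible, and the weighted moment grows by at most $1\le K$.

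It remains to remove $w$. The vectors that dominate $(\mathbb Ee^{F(a)})_a$ for some admissible $F$ form a convex set, by (F2). Suppose that none has all coordinates below $642K$. A separating hyperplane then gives a probability vector $w'$ whose inner product with each of them is at least $642K$. Choosing a positive rational probability vector $w\ge0.999\,w'$ contradicts the bound $641K$. ∎

### B. Geometric Lemmas

In this subsection, $V$ is a nonempty set of nonzero vectors in $\{0,1\}^\Omega$.

**Lemma 3.** We have $\omega(V)\ge1$ and $\omega\big(V\cup(\mathbf 1-V)\big)\le\big(\sqrt{\omega(V)}+1\big)^2$.

*Proof.* If $g(a)=1$, then $\operatorname{var}_g(p)$ is at least half the variation of the marginal density of coordinate $a$. That density is supported in $[0,1]$, so its maximum is at least $1$. This proves the first claim.

For the second, take $F$ nearly optimal for $V$. Take an independent $U\in[0,1]$ with a smooth density whose variation is close to $2$. For $\kappa\in(0,1)$, consider $(1-\kappa)F+\kappa U\mathbf 1$. Up to arbitrarily small errors, it has $\operatorname{var}_g\le\omega(V)/(1-\kappa)$ and $\operatorname{var}_{\mathbf 1}\le1/\kappa$. By (F1), $\operatorname{var}_{\mathbf 1-g}$ is at most their sum. Minimizing over $\kappa$ gives the claim. ∎

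**Lemma 4.** Let $F$ be bounded, with $\mathrm{TV}(F,F+g)\le\gamma\le1$ for all $g\in V$. Let $\sigma>0$ and $\omega'>\omega(V)$. There is an independent $Y\in[0,2\sigma\omega']^\Omega$ such that $F+Y$ has a smooth compactly supported density $q$ with
$$\operatorname{var}_g(q)\le\gamma+\sigma^{-2}\qquad(g\in V).$$
Consequently, if $F$ lies in a cube of side $B$, then
$$\gamma B\ \ge\ (1-5\gamma^{1/3})\,\omega(V). \tag{4}$$

*Proof.* By (F3), there is a smooth density $\varphi$ on $[0,\sigma\omega']^\Omega$ with $\|\partial_g\varphi\|_1\le2/\sigma$ for all $g\in V$. Let $Y$ have density $\varphi*\varphi$. Placing one derivative on each factor gives $\|\partial_g^2q\|_1\le4/\sigma^2$. By Taylor's formula and (F2),
$$\|\partial_gq\|_1\le\|q(\cdot+g)-q\|_1+\tfrac12\|\partial_g^2q\|_1\le2\gamma+2\sigma^{-2}.$$

For (4), rescale $F+Y$ to the unit cube and let $\omega'$ decrease to $\omega(V)$. This gives
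$$\omega(V)\le\big(B+2\sigma\omega(V)\big)\big(\gamma+\sigma^{-2}\big).$$
With $\sigma=\gamma^{-2/3}$, it follows that $(1-4\gamma^{1/3})\omega(V)\le(1+\gamma^{1/3})\gamma B$, which implies (4). ∎

**Lemma 5.** Let $p$ be a smooth compactly supported density with $\operatorname{var}_g(p)\le\eta$, and let $q=p*p*p$. Then $\sqrt q$ is Lipschitz and
$$\int_{q>0}\frac{(\partial_gq)^2}{q}\le40\eta^2 .$$

*Proof.* Put $\ell=1/(2\eta)$. Distributing derivatives among the factors gives $\|\partial_g^2q\|_1\le\ell^{-2}$ and $\|\partial_g^3q\|_1\le\ell^{-3}$. Let $M(y)=\max_{|t|\le\ell}|\partial_g^2q(y+tg)|$. Then
$$M(y)\le\frac1{2\ell}\int_{-\ell}^{\ell}|\partial_g^2q(y+tg)|\,dt+\int_{-\ell}^{\ell}|\partial_g^3q(y+tg)|\,dt,$$
so $\int M\le3\ell^{-2}$.

Since $q(y\pm hg)\ge0$, Taylor's formula gives $|\partial_gq|\le q/h+Mh/2$ for $0<h\le\ell$. Where $q>0$, take $h=\min\{\ell,\sqrt{2q/M}\}$ to obtain
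$$(\partial_gq)^2/q\le2M+4q/\ell^2 .$$
The right side integrates to at most $10\ell^{-2}=40\eta^2$. The same pointwise estimate in the coordinate directions bounds the gradient of $\sqrt q$. ∎

**Lemma 6.** Let $F\ge0$ have a smooth compactly supported density $p$. Suppose that $\mathbb EF(a)\le b$ for all $a$ and $\operatorname{var}_g(p)\le\eta$ for all $g\in V$. Then $\omega(V)\le27\,b\eta$.

*Proof.* Fix a probability vector $w$ on $V$ and $\varepsilon>0$. Define
$$\mathcal E(\psi)=\sum_gw_g\int(\partial_g\psi)^2+\varepsilon\int|\nabla\psi|^2 .$$
For $x\in(0,\infty)^\Omega$, let $\Lambda(x)$ be the infimum of $\mathcal E(\psi)/\int\psi^2$ over nonzero smooth $\psi$ supported in the box $\prod_a[0,x_a]$. Allowing Lipschitz functions that vanish outside the box gives the same infimum. The function $\Lambda$ is nonincreasing in each coordinate.

Brascamp and Lieb [20, Section 6] proved that the first Dirichlet eigenvalue of the Laplacian satisfies
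$$\lambda_1\big((1-t)A+tA'\big)\le(1-t)\lambda_1(A)+t\lambda_1(A')$$
for bounded convex domains $A,A'$ and $t\in[0,1]$. The form $\mathcal E$ is positive definite, so a linear change of variables turns $\Lambda(x)$ into such an eigenvalue. Hence $\Lambda$ is convex.

Let $q=p*p*p$ and $\psi=\sqrt q$. By Lemma 5, $\mathcal E(\psi)\le10\eta^2+O(\varepsilon)$, where the implied constant depends only on $p$. Put
$$\psi_x(y)=\psi(y)\,\psi(x-y).$$
Since $q$ is supported in the nonnegative orthant, $\psi_x$ vanishes outside the box with corner $x$. Thus $\Lambda(x)\int\psi_x^2\le\mathcal E(\psi_x)$.

As a function of $x$, $\int\psi_x^2$ is the density of the sum $Z$ of six independent copies of $F$. Integrate the last inequality over $x$. On the right side, the cross terms vanish because $\int\psi\nabla\psi=0$. We obtain $\mathbb E\Lambda(Z)\le2\mathcal E(\psi)$. By monotonicity and Jensen's inequality,
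$$\Lambda(6b\mathbf 1)\le\Lambda(\mathbb EZ)\le20\eta^2+O(\varepsilon).$$

Take a nearly optimal smooth $\chi$ on $[0,6b]^\Omega$ with $\int\chi^2=1$. By Cauchy–Schwarz, $\operatorname{var}_g(\chi^2)\le\|\partial_g\chi\|_2$. Hence $\sum_gw_g\operatorname{var}_g(\chi^2)\le\sqrt{\mathcal E(\chi)}$.

Rescale to the unit cube and take $\varepsilon$ small. Since $6\sqrt{20}<27$, we obtain a density with $\sum_gw_g\operatorname{var}_g<27b\eta$. This holds for every $w$. By (F2) and a separating hyperplane, one density has $\operatorname{var}_g<27b\eta$ for all $g\in V$. ∎

**Lemma 7.** If $\mathrm{TV}(F,F+g)\le3/4$, the sum $Z$ of $m$ independent copies of $F$ satisfies $\mathrm{TV}(Z,Z+g)\le2/\sqrt{m+1}$.

*Proof.* Let $\nu$ be a measure of mass $1/4$ lying below the laws of both $F$ and $F-g$. The law of $F$ dominates $\nu$ and its translate by $g$, and hence their average. So, with probability $1/4$, $F$ can be generated as $Y+\epsilon g$ for an independent fair bit $\epsilon$.

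Let $N$ count the copies generated this way, and condition on everything except their bits. A fair binomial with $N$ trials is within distance $1/\sqrt{N+1}$ of its shift by one. Finally, $\mathbb E[1/(N+1)]\le4/(m+1)$, and Jensen's inequality gives the claim. ∎

### C. Proof of Theorem 2

Lemma 3 gives the stated bound on $\omega_*$, and also $\omega(\mathcal G)\le4\omega_*$. Let $K$ have the property in Definition 1.

*Inequality (1).* Put $\gamma_0=324^{-2}$. Suppose that $\gamma\le\gamma_0$. Let $F\ge0$ be bounded, with coordinate means at most $b$ and with $\mathrm{TV}(F,F+g)\le2\gamma$ on $\mathcal G_*$. Apply Lemma 4 with $\sigma=\gamma^{-1/2}$, apply Lemma 6 to the result, and let $\omega'$ decrease to $\omega_*$. This gives
$$\omega_*\le27\big(b+2\omega_*\gamma^{-1/2}\big)\cdot3\gamma\le81\gamma b+\tfrac12\omega_* .$$
Since $\omega_*$ is finite,
$$\omega_*\le162\,\gamma b. \tag{5}$$
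By Lemma 2 and Jensen's inequality, such an $F$ exists with $b=\ln(642K)$. This proves (1) for $\gamma\le\gamma_0$.

If $\gamma_0<\gamma\le1/2$, apply Lemma 2 with $\varepsilon=1/4$, and add $m=\gamma_0^{-2}$ independent copies of the resulting vector. By Lemma 7, (5) applies to the sum with $\gamma_0$ in place of $\gamma$ and with $b=m\ln(642K)$. Hence $\omega_*\le162\,m\gamma\ln(642K)$, which again gives (1).

*Inequality (2).* We may assume that $\gamma$ is small, since otherwise (2) is trivial for large $C$. Apply Lemma 2 with $\varepsilon=\gamma^2$, and put $B=\ln(642K|\Omega|/\gamma^2)$. By Markov's inequality and a union bound, $F\in[0,B]^\Omega$ except with probability $\gamma^2$. Replace $F$ by $0$ on the exceptional event.

By (F4), all shifts in $\mathcal G_*$ now have distance at most $\gamma+3\gamma^2$. Inequality (4) gives $B\ge(1-C\gamma^{1/3})\omega_*/\gamma$, which is (2). ∎

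### D. Proof of Theorem 3 and Table I

Write $\Gamma=\Gamma(\mathcal G)$.

*Part (b).* Take an optimal factorization and a standard Gaussian vector $\zeta$. Set
$$F(a)=B/2+\langle R_a,\zeta\rangle/\gamma .$$
Shifting $\zeta$ by $\gamma L_g$ shifts $F$ by $g$. More generally, for $|t|\le1$, each vector $u$ in the proof of Theorem 1 corresponds to a shift of $\zeta$ of norm at most $\gamma$. All these shifts change the law of $F$ by at most $\gamma/2$.

The Gaussian tail bound shows that $F\in[0,B]^\Omega$ except with probability $\gamma/4$. Replace $F$ by $0$ on that event. By (F4), the shifts now have distance at most $\gamma$, and the proof of Theorem 1 applies.

*Part (a).* For the upper bound, apply (4) to this mask with $\gamma=10^{-3}$.

For the lower bound, let $p$ be a smooth density on the unit cube with $\operatorname{var}_g(p)\le\eta$ for all $g\in\mathcal G$. Let $q=p*p*p$, which is supported in $[0,3]^\Omega$. In the Hilbert space $L^2(q)$, put
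$$L_g=-\partial_gq/q,\qquad R_a(y)=y_a-3/2 .$$
Integration by parts gives $\langle L_g,R_a\rangle=g(a)$. We have $\|R_a\|\le3/2$, and $\|L_g\|\le\sqrt{40}\,\eta$ by Lemma 5. After rescaling, this gives $\Gamma\le10\eta$.

*Part (c).* Give each coordinate, independently, the density $2\sin^2(\pi y)$ on $[0,1]$. Its logarithmic derivative has mean $0$ and variance $4\pi^2$. If $g$ has at most $s$ cells, Cauchy–Schwarz gives $\operatorname{var}_g\le\pi\sqrt s$. Mollifying and rescaling makes the density smooth at arbitrarily small cost. Lemma 3 handles the complements.

*Table I.* A product of nearly uniform densities, together with Lemma 3, shows that the set of single cells has $\omega=1$. For a binary attribute, this set is already closed under complements. For a categorical attribute, Lemma 3 gives $\omega\le4$.

Ranges of $M$ ordered values have factorization norm $\Theta(\log M)$ [7]. Adding complements changes this by at most a constant factor, so part (a) applies.

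For all subgroups of $M$ cells, part (c) gives $O(\sqrt M)$. Conversely, let $\epsilon$ be a uniform nonconstant sign vector and let $g=(\mathbf 1+\epsilon)/2$. Then
$$\frac M2=\mathbb E\sum_a\epsilon_a\,g(a)\le\mathbb E\Big\|\sum_a\epsilon_aR_a\Big\|\le\Gamma\sqrt{2M},$$
where the last step uses that a uniform sign vector is nonconstant with probability at least $1/2$. Part (a) now gives $\omega=\Omega(\sqrt M)$. ∎
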